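# Decentralized Trading with Substitutes: Size-Independent Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the offer-based negotiation of Lock et al. (2025) and Finster et al. (2026a) approaches equilibrium in trading networks with fully substitutable preferences and bounded offers. On every network with at most one trade between any two agents, the expected fraction of trades still under negotiation after $t$ turns per agent is $O(\Delta^2H/\sqrt t)$. Here $\Delta$ is the maximum degree and $H$ is the number of price steps in the range of offers. The bound does not depend on the number of agents and needs no genericity assumption. If offers are revised one at a time, the bound $O(H/\sqrt t)$ holds on every network. In both cases, finite valuations give a size-independent bound on the welfare lost per trade. If valuations keep changing at rate $\rho$ per trade, the long-run fraction of unsettled trades is $O(\rho^{1/3})$ for fixed $\Delta$ and $H$. The exponents of $t$ and $\rho$ are optimal.

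## 1 Introduction

A large market is never entirely at rest. Costs change, suppliers are replaced, and some contract is always being renegotiated. A proof that negotiation eventually stops says little about such a market, even if the stopping time is polynomial in the number of agents. Equilibrium describes a large economy only if most trades settle in a time that does not grow with the economy. We prove such a guarantee for myopic bilateral negotiation in the trading networks of Hatfield et al. (2013), under full substitutability and bounded offers.

The negotiation protocol is due to Lock et al. (2025). A randomly chosen agent selects her best bundle at the offers she faces. She matches the offers on that bundle and counters every other offer by one price step. Lock et al. proved termination on 2-sparse networks and conjectured it for all fully substitutable markets. (A network is $k$-sparse if every subgraph with at least two vertices can be disconnected by removing at most $k$ trades.) Their simulations show fast convergence and fast recovery from shocks, which their proof does not explain.

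Finster et al. (2026a) extended termination to 3-sparse networks. In a revised version (2026b), they show that offers approach competitive prices on arbitrary networks, with constants that depend on the market. They also prove termination for finite valuations with additive sale costs, and they exhibit a 4-sparse market in which negotiation cycles near competitive prices at a lasting welfare loss. Finding approximately correct prices therefore does not ensure that agents agree on what to trade. Our results bound this disagreement directly.

### 1.1 Contributions

All our results assume fully substitutable preferences, a fixed additive tie-breaking rule, and offers confined to a range of $H$ price steps. We call a trade *unsettled* if one of its parties wants to revise her offer.

Our main result is Theorem 1. For the protocol of Lock et al. on any network without parallel trades, the expected fraction of unsettled trades after $t$ turns per agent is at most $9(1+\Delta^2)H/\sqrt t$. Some restriction on parallel trades is necessary (Example 2). If offers are instead revised one at a time, the bound is $9H/\sqrt t$ on every network, whatever its size and degrees.

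Theorem 1 has two consequences in each of these settings. With finite valuations, the trades actually executed lose little welfare per trade after a time independent of market size (Corollary 1). The process also reaches an exact $\varepsilon$-tight Nash equilibrium in expected time polynomial in the number of trades and $H$ (Corollary 2).

Our second result, Theorem 2, allows an adversary to keep changing valuations. If these shocks have intensity $\rho$ per trade, the long-run fraction of unsettled trades is $O(H^{2/3}\rho^{1/3})$, with the same factor $1+\Delta^2$ and the same restriction on the network for the original protocol. Examples 1 and 3 show that the exponents $1/2$ and $1/3$ cannot be improved. We do not claim that the dependence on $\Delta$ or $H$ is optimal.

The main technical step is a new potential function (Proposition 1). It measures how far offers would move if, for a random length of time, agents could revise them in only one direction. Its drift inequality holds for random block updates of any order-preserving, $\ell_1$-nonexpansive map on an integer box.

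### 1.2 Further Related Literature

The closest rate result is that of Bayati et al. (2015), who also argue that negotiation times should not depend on network size. For bargaining in exchange networks, they obtain a size-independent rate $O(1/\sqrt t)$ for the residual of damped, real-valued messages. Their bound on the time until a matching emerges depends on the number of agents and on the gap of a linear program.

Their rate rests on the theorem of Baillon and Bruck (1996) on averaged nonexpansive maps; see also Cominetti et al. (2014). Our agents cannot average, since offers lie on a grid and each revision jumps to the best response. Theorem 1 recovers the same rate from random timing.

Random decentralized processes are known to converge in labor markets (Chen et al., 2016) and in the double oral auction (Assadi et al., 2017). Monotone procedures, such as the auctions of Demange et al. (1986), start from a coordinated state and move in one direction. Truncating a monotone procedure can give size-independent guarantees (Floréen et al., 2010). In our setting, rising and falling offers coexist and can undo each other. The particle picture behind our proofs is familiar from annihilating random walks, where the exponents $1/2$ and $1/3$ occur in one dimension (Bramson and Griffeath, 1980; Rácz, 1985).

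### 1.3 Organization

Section 2 defines the market and the dynamics. Section 3 gives the convergence rate and the potential behind it, and Section 4 treats shocks. Complete proofs are in Appendix A.

### 1.4 Notation

We write $\|\cdot\|$ for the $\ell_1$ norm, $e^\omega$ for a unit vector, and $c_+=\max(c,0)$. Inequalities between vectors are componentwise, and $x\wedge y$ is the componentwise minimum.

## 2 The Trading Network Market

A market has a set $I$ of $n$ agents and a set $\Omega$ of $m\ge1$ trades. Each trade has a buyer and a distinct seller. Agent $i$ takes part in the trades $\Omega_i$, and $\Delta=\max_i|\Omega_i|$. Two trades are *parallel* if they involve the same two agents, in either direction.

For $\omega\in\Omega_i$, let $\chi^i_\omega=1$ if $i$ buys $\omega$ and $\chi^i_\omega=-1$ if she sells it. We identify a bundle $\Psi\subseteq\Omega_i$ with the vector $z$ that equals $\chi^i_\omega$ on $\Psi$ and zero elsewhere. The valuation $v^i$ takes values in $\mathbb R\cup\{-\infty\}$, with $v^i(\emptyset)=0$. Utility at prices $p$ is
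$$u^i(z,p)=v^i(z)-p\cdot z,$$
and a bundle is *demanded* if it maximizes utility. The welfare of $\Phi\subseteq\Omega$ is $W(\Phi)=\sum_i v^i(\Phi_i)$, where $\Phi_i=\Phi\cap\Omega_i$. Its maximum is $W^*$.

Throughout, valuations are *fully substitutable* (Hatfield et al., 2013, 2019). We use this only in the following form. If $z$ is uniquely demanded at $p$, and $z'$ is uniquely demanded at $p+\delta e^\omega$ with $\delta>0$, then
$$z'_\psi\ge z_\psi\qquad\text{for all }\psi\ne\omega. \tag{1}$$

Ties are broken *additively*. Each agent assigns fixed weights to her trades, with distinct subset sums, and chooses the demanded bundle $z^i(p)$ of largest total weight. The weights $1+2^{-j}$ on trades $\omega_j$ give the rule of Finster et al. (2026a): maximum cardinality first, then lexicographic order.

### 2.1 Offers and Best Responses

Fix a step size $\varepsilon>0$. A *profile* $\sigma$ specifies an offer $\sigma^i_\omega\in\varepsilon\mathbb Z$ for every $i$ and $\omega\in\Omega_i$. Buyers' offers are *bids* and sellers' offers are *asks*. We write $\sigma^{-i}$ for the offers that $i$ faces. A trade is *active* if its bid equals its ask, and $\Phi(\sigma)$ is the set of active trades.

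The best response map $B$ is given by
$$B(\sigma)^i=\sigma^{-i}+\varepsilon\big(z^i(\sigma^{-i})-\chi^i\big). \tag{2}$$
Thus an agent matches the offer on each trade she chooses. On the other trades she bids $\varepsilon$ less, or asks $\varepsilon$ more, than the offer she faces.

**Definition 1.** An offer is *pending* if it differs from the corresponding coordinate of $B(\sigma)$. A trade is *settled* if neither of its offers is pending. We write $N(\sigma)$ for the number of unsettled trades, and call
$$\varphi(\sigma)=\|B(\sigma)-\sigma\|/\varepsilon$$
the *gap*. It is an integer, and $N(\sigma)\le\varphi(\sigma)$.

On a settled trade, either both parties choose it and their offers agree, or both reject it and the ask exceeds the bid by $\varepsilon$. An agent whose trades are all settled therefore receives a bundle she demands at the offers she faces. If $\varphi(\sigma)=0$, no agent can gain by changing her offers, and each bid is within $\varepsilon$ of its ask. Such a profile is an *$\varepsilon$-tight Nash equilibrium* in the sense of Finster et al. (2026a).

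**Lemma 1.** *For all profiles $\sigma,\sigma'$, we have $\|B(\sigma)-B(\sigma')\|\le\|\sigma-\sigma'\|$. If $\sigma\le\sigma'$, then $B(\sigma)\le B(\sigma')$.*

**Lemma 2.** *Replacing any set of offers by the corresponding coordinates of $B(\sigma)$ does not increase the gap.*

The gap was introduced by Finster et al. (2026a), who proved that it does not increase in two-agent markets. Like them, we assume that offers are bounded. We use the following form of this assumption.

**Definition 2.** Offers are *bounded with range $H\ge1$* if there is a box of profiles $K=\{\sigma:\underline\sigma\le\sigma\le\overline\sigma\}$, with all sides of length at most $H\varepsilon$, that contains the initial profile and satisfies $B(K)\subseteq K$.

**Observation 1.** *Suppose that valuations are finite and that adding one trade to a bundle changes its value by less than $R\in\varepsilon\mathbb Z$ in absolute value. If the initial offers lie in $[-R,R]$, then offers are bounded with range $H=2R/\varepsilon$.*

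Indeed, a buyer always accepts the price $-R$ and a seller always accepts the price $R$, so no response leaves $[-R,R]$.

### 2.2 The Dynamics

**Algorithm 1** (Lock et al., 2025).

1. Start from any profile $\sigma$, and let $U=I$.
2. While $U\neq\emptyset$, draw $i$ uniformly from $U$ and replace $\sigma^i$ by $B(\sigma)^i$. Remove $i$ from $U$, and add every agent who faces a changed offer.

To measure time per agent, give each agent an independent Poisson clock of rate one, and let her best respond whenever it rings. A ring of an agent outside $U$ changes nothing, so the remaining rings form a run of Algorithm 1. We call this process the *agent dynamic*. By time $t$, each agent has had $t$ turns in expectation.

In the *single-offer dynamic*, each of the $2m$ offers has its own clock of rate one. When it rings, that offer alone is replaced by its coordinate of $B(\sigma)$. This models agents who negotiate each contract separately.

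We write $\sigma_t$ for the profile at time $t$, and consider two settings.

- **Setting A:** the agent dynamic on a network without parallel trades. Put $\kappa=1+\Delta^2$.
- **Setting B:** the single-offer dynamic on any network. Put $\kappa=1$.

## 3 The Speed of Decentralized Trading

**Theorem 1.** *Consider a fully substitutable market whose offers are bounded with range $H$. In Settings A and B, for every $t\ge1$,*
$$\frac{\mathbb E[N(\sigma_t)]}{m}\le\frac{\mathbb E[\varphi(\sigma_t)]}{m}\le\frac{9\kappa H}{\sqrt t}.$$

*Proof sketch.* (The complete proof is in Appendix A.3.) The gap counts pending raises and cuts of one price step. When such a revision is carried out, it creates at most one revision of the same sign for the counterparty. Revisions therefore travel through the network and never multiply. Bounded offers prevent raises alone from circulating for long, and likewise cuts. The difficulty is that raises and cuts can undo each other's work without meeting.

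Call an agent *split* if she wants to raise one offer and cut another. Proposition 1 below gives a bounded potential whose expected decrease, up to a small error, is proportional to the gap of the agents who are not split. Without parallel trades, a response changes only one offer faced by any neighbor. An agent with no pending offers must therefore pass through a state in which her revisions point one way before she can become split. This bounds the time that agents spend split. Lemma 2 turns the resulting time average into a bound at time $t$. ∎

The theorem also controls the welfare of the trades executed at time $t$.

**Corollary 1.** *In Settings A and B, for a fully substitutable market satisfying the assumptions of Observation 1 and for $t\ge1$,*
$$\frac{W^*-\mathbb E[W(\Phi(\sigma_t))]}{m}\le\varepsilon+\frac{108\,\kappa R^2}{\varepsilon\sqrt t}.$$
*In particular, with $\varepsilon=\delta R$, the expected loss per trade is at most $2\delta R$ at all times $t\ge(108\kappa)^2\delta^{-4}$.*

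**Corollary 2.** *Under the assumptions of Theorem 1, the process comes to rest at an $\varepsilon$-tight Nash equilibrium in expected time at most $2(18\kappa mH)^2$.*

### 3.1 A Potential from One-Directional Negotiation

We construct the potential in a setting that covers both dynamics. Let $A$ be a finite set partitioned into *blocks*, and let $K\subseteq\mathbb Z^A$ be a box of $\ell_1$-diameter $D$. Let $T:K\to K$ be order-preserving and $\ell_1$-nonexpansive. In our application, $T$ is $B$ measured in units of $\varepsilon$, and a block is either all offers of one agent or a single offer.

For a block $b$, let $x^b$ agree with $Tx$ on $b$ and with $x$ elsewhere. The process that moves from $x$ to $x^b$ at rate one for each block has generator
$$\mathcal Lf(x)=\sum_b\big(f(x^b)-f(x)\big).$$
A block is *split* at $x$ if $Tx-x$ has both a positive and a negative entry in it, and *aligned* otherwise. Let $\varphi_{\rm al}(x)$ be the sum of $|(Tx)_a-x_a|$ over the coordinates $a$ in aligned blocks.

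The *descending process* carries out only cuts: when the clock of $b$ rings, it moves from $z$ to $z\wedge z^b$. Fix $\lambda>0$. Let $Z^x$ be the state of this process, started at $x$, at an independent exponential time of rate $\lambda$. Define
$$F^\downarrow(x)=\mathbb E\|x-Z^x\|.$$
Define $F^\uparrow$ in the same way from the process that carries out only raises, and put $G=F^\downarrow+F^\uparrow$. Both processes stay in $K$ and move in opposite directions, so $0\le G\le D$. They are used only in the analysis.

**Proposition 1.** *For every $x\in K$ and $\lambda>0$,*
$$\mathcal LG(x)\le-\frac{\lambda}{1+\lambda}\big(\varphi_{\rm al}(x)-\lambda G(x)\big).$$

*Proof sketch.* (The complete proof is in Appendix A.2.) Carrying out a cut uses up part of the future descent, while carrying out a raise may add to it. A raise adds to the descent only if cuts later cancel it, and each cancellation uses up a cut. The two effects therefore balance at worst.

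The strict decrease comes from a delay. Once a raise has been carried out, undoing it takes one more clock ring, and the time horizon may expire first. In a split block, the cuts made at the same moment can compensate for this delay. We show that they can never do more than compensate. ∎

### 3.2 Limits of Theorem 1

In the examples, ties are broken in favor of larger bundles. An *intermediary* has one buying trade and one selling trade. She has value $0$ for both or neither, and value $-1$ for exactly one. Her purchase and sale are complements, so her valuation is fully substitutable. Suppose that she faces the bid $0$ and an ask in $\{0,\varepsilon\}$. By (2), she bids $0$ and sets her own ask equal to the ask she faces.

**Example 1** (The rate $t^{-1/2}$ is optimal). Fix an integer $t\ge1$ and let $L=2\lceil2\sqrt t\,\rceil+1$. Arrange intermediaries in a directed ring whose length is a multiple of $2L$. All bids are $0$, and the initial asks alternate between $0$ and $\varepsilon$ in runs of length $L$. Here $H=1$ and $\Delta=2$.

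In both dynamics, each ask copies its predecessor at rate one. Tracing these copies backward, the ask at position $k$ and time $t$ equals the initial ask at position $k-P$, where $P$ is Poisson with mean $t$. If $k-t$ is the center of a run, Chebyshev's inequality shows that this ask has the value of the run with probability at least $3/4$.

The asks at two consecutive such positions thus differ with probability at least $1/2$. In that case some trade between them is unsettled. Hence
$$\frac{\mathbb E[N(\sigma_t)]}m\ge\frac1{2L}\ge\frac1{14\sqrt t}.$$
The welfare loss equals $N(\sigma_t)$, since $W^*=0$ and exactly $N(\sigma_t)$ intermediaries have a single active trade.

**Example 2** (Parallel trades). Take a ring of four intermediaries. Merge opposite intermediaries, adding their valuations, to obtain two fully substitutable agents. Start with zero bids and asks $(\varepsilon,\varepsilon,0,0)$. Under the agent dynamic, each response that changes an offer rotates this pattern by one position. Half of the trades remain unsettled forever. Cycling under full substitutability was already shown by Finster et al. (2026b).

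## 4 Trading under Persistent Shocks

A *shock* replaces one agent's valuation by any other fully substitutable valuation for which the same box $K$ remains invariant. Shocks may be chosen by an adversary who observes the past but not future clock rings. A shock to agent $i$ has *size* $|\Omega_i|$. Let $S(t)<\infty$ be the expected total size of the shocks up to time $t$. The quantities $N$ and $\varphi$ always refer to the current valuations.

**Theorem 2.** *Consider a fully substitutable market with shocks whose offers are bounded with range $H$. Let $t\ge1$ and $\rho=S(t)/(mt)$. In Settings A and B,*
$$\frac1t\int_0^t\frac{\mathbb E[N(\sigma_s)]}{m}\,ds\le\kappa\left(\frac{9H}{\sqrt t}+7H^{2/3}\rho^{1/3}\right).$$

*Proof sketch.* (The complete proof is in Appendix A.3.) A shock of size $\eta$ changes $G$ by at most $2\eta/\lambda$. Proposition 1 then bounds the long-run gap per trade by a multiple of $\kappa(H\lambda+\rho/\lambda^2)$, and we choose $\lambda$ to balance the two terms. ∎

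The total rate of shocks may be proportional to the size of the market. A large market may then almost never be at rest, and still have most of its trades settled most of the time.

**Example 3** (The exponent $1/3$ is optimal). Consider a supply chain with $m$ trades, consisting of a seller, $m-1$ intermediaries, and a final buyer with value $0$. All offers start at $0$. The seller's cost switches between $0$ and $1$ every $L=4\sqrt m$ time units, so her desired ask switches between $0$ and $\varepsilon$. Bids stay at $0$. Thus $H=1$, and $\rho$ tends to $1/(4m^{3/2})$.

In both dynamics, the $k$-th ask reproduces the seller's desired ask after a delay that is a sum of $k$ independent unit exponentials. By Chebyshev's inequality, this delay differs from $k$ by less than $L/2$ with probability at least $3/4$. For each $j\ge0$, the $k$-th ask therefore takes different values at times $k+(j+\frac12)L$ and $k+(j+\frac32)L$ with probability at least $1/2$.

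A pending offer changes at rate one. So the expected long-run fraction of time for which each trade is unsettled is at least $1/(2L)$, which exceeds $\rho^{1/3}/6$.

## 5 Conclusion

With fully substitutable preferences and bounded offers, myopic negotiation settles most trades at a speed that does not depend on market size, and keeps most of them settled under infrequent shocks. This holds for the original protocol on networks of bounded degree without parallel trades, and for single-offer revisions on all networks. It remains open whether the original protocol needs any dependence on the degree, and what the optimal dependence on the price range is.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** Let $p'=p+\varepsilon e^\omega$, $z=z^i(p)$ and $z'=z^i(p')$. We claim that
$$z'-z\in\{0,\,-e^\omega\}\cup\{e^\psi-e^\omega:\psi\ne\omega\}. \tag{3}$$
This is a known property of substitutes (Baldwin and Klemperer, 2019), and we include the short argument.

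Add a sufficiently small positive multiple of the tie-breaking weights to the valuation. This translates the demand correspondence in price space, so (1) still holds. It also makes $z$ and $z'$ uniquely demanded at $p$ and $p'$.

The price of $\omega$ does not affect the ranking of bundles with the same $\omega$-coordinate. Hence $z'_\omega=z_\omega$ implies $z'=z$. Otherwise revealed preference gives $z'_\omega=z_\omega-1$, and at some point $\bar p$ between $p$ and $p'$ the demanded bundles are exactly $z$ and $z'$.

By (1), every other entry of $z'-z$ is $0$ or $1$. Suppose that two of them, at $\psi$ and $\psi'$, equal $1$. For small $\delta>0$, the bundle $z'$ is uniquely demanded at $\bar p-\delta e^\psi$, and $z$ is uniquely demanded at $\bar p+\delta e^\psi$. Raising the price of $\psi$ then lowers the $\psi'$-coordinate of demand, contrary to (1). This proves (3).

Each offer is faced by exactly one agent. By (2) and (3), raising one offer by $\varepsilon$ either leaves $B$ unchanged or raises exactly one of its coordinates by $\varepsilon$. Both statements follow by joining $\sigma$ to $\sigma'$ by a shortest path in the grid. ∎

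**Proof of Lemma 2.** Let $\sigma'$ be the new profile. By Lemma 1,
$$\|B(\sigma')-\sigma'\|\le\|\sigma'-\sigma\|+\|B(\sigma)-\sigma'\|=\|B(\sigma)-\sigma\|.$$
The equality holds because each coordinate of $\sigma'$ agrees with $\sigma$ or with $B(\sigma)$. ∎

### A.2 Proofs of Section 3.1

Write $x^{b\downarrow}=x\wedge x^b$. Let $Z^x_s$ be the descending process from $x$ at time $s$, and let $\zeta$ be the exponential horizon, so that $Z^x=Z^x_\zeta$. We run all copies with the same clocks and the same horizon. The process has three properties.

- **(P1)** $Z^x_s$ is nonincreasing in $s$. Hence so is $TZ^x_s$.
- **(P2)** If $x\le y$, then $Z^x_s\le Z^y_s$, because $z\mapsto z^{b\downarrow}$ is order-preserving.
- **(P3)** If $z=Z^x_s$ and $z_a<x_a$, then $(Tz)_a\le z_a$. Indeed, at its last change, coordinate $a$ was set to $(Tz')_a$ for an earlier state $z'\ge z$.

**Proof of Proposition 1.** Write $F=F^\downarrow$, and put
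$$\varphi^+(x)=\sum_a\big((Tx)_a-x_a\big)_+,\qquad \varphi^-(x)=\sum_a\big(x_a-(Tx)_a\big)_+.$$
Let $\varphi^\pm_{\rm sp}(x)$ be the same sums restricted to split blocks.

Fix $x$. A *raise* is a pair $r=(a,k)$, with $k$ an integer, such that $x_a\le k<(Tx)_a$. It belongs to the block of $a$. There are $\varphi^+(x)$ raises. For each of them and every $y\in K$, define
$$h_r(y)=\Pr\big[(TZ^y)_a\le k\big].$$
By (P2), $h_r$ is nonincreasing in $y$.

*Step 1: The effect of the cuts.* Let $q$ be the number of blocks. Conditioning on which of the $q$ clocks and the horizon comes first, and using (P1), gives
$$(q+\lambda)F(x)=\sum_b\big(\|x-x^{b\downarrow}\|+F(x^{b\downarrow})\big).$$
Since $\sum_b\|x-x^{b\downarrow}\|=\varphi^-(x)$, we obtain
$$\sum_b\big(F(x^{b\downarrow})-F(x)\big)=\lambda F(x)-\varphi^-(x). \tag{4}$$
Moreover, $\|x-Z^x_s\|$ grows at expected rate $\varphi^-(Z^x_s)$. Hence
$$\lambda F(x)=\lambda\int_0^\infty e^{-\lambda s}\,\mathbb E[\varphi^-(Z^x_s)]\,ds=\mathbb E[\varphi^-(Z^x)]. \tag{5}$$

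*Step 2: Each cancelled raise uses up a cut.* Let $z=Z^x$. We have $z\le x$ and $Tz\le Tx$, so nonexpansiveness gives $\sum_a(Tx-Tz)_a\le\sum_a(x-z)_a$. Rearranging,
$$\varphi^+(x)-\varphi^+(z)\le\varphi^-(x)-\varphi^-(z).$$
By (P3), $\varphi^+(z)=\sum_a((Tz)_a-x_a)_+$. As $Tz\le Tx$, this is the number of raises $(a,k)$ with $(Tz)_a>k$. The left side above therefore counts the raises with $(Tz)_a\le k$. Taking expectations and using (5),
$$\sum_r h_r(x)\le\varphi^-(x)-\lambda F(x). \tag{6}$$

*Step 3: The effect of the raises.* Fix a block $b$, and put $y=x^b$ and $w=x^{b\downarrow}$. Then $w\le y$, and $\|y-w\|$ is the number of raises in $b$. By (P1) and (P2),
$$F(y)-F(w)=\|y-w\|-\mathbb E\|Z^y-Z^w\|.$$
Consider a coordinate $a\in b$ that has a raise. Since $(Z^w)_a\le x_a$ and $(Z^w)_a\le(Z^y)_a$, the difference $(Z^y)_a-(Z^w)_a$ is at least the number of raises $(a,k)$ with $(Z^y)_a>k$. Thus
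$$F(y)-F(w)\le\sum_{(a,k)\text{ a raise in }b}\Pr\big[(Z^y)_a\le k\big].$$

For such a raise $r=(a,k)$, let $\tau$ be the first time at which $(TZ^y_s)_a\le k$. By (P1), this inequality persists after $\tau$, so $\Pr[\tau<\zeta]=h_r(y)$. Since $y_a>k$, the event $(Z^y)_a\le k$ occurs exactly when the clock of $b$ rings in $(\tau,\zeta]$. By memorylessness, its probability is $h_r(y)/(1+\lambda)$. Finally, $h_r(y)\le h_r(w)$. We conclude that
$$F(x^b)-F(x^{b\downarrow})\le\sum_{r\text{ in }b}\frac{h_r(x^{b\downarrow})}{1+\lambda}. \tag{7}$$

*Step 4: Comparing with the original state.* If $b$ is aligned and contains a raise, then $x^{b\downarrow}=x$. Each term of (7) is then $h_r(x)/(1+\lambda)$.

If $b$ is split, run the descending process from $x$ until the clock of $b$ first rings. This happens before $\zeta$ with probability $1/(1+\lambda)$. Immediately afterward, the state is $z^{b\downarrow}$ for some $z\le x$, and so it is at most $x^{b\downarrow}$. The strong Markov property, the memorylessness of $\zeta$ and the monotonicity of $h_r$ give
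$$h_r(x)\ge\frac{h_r(x^{b\downarrow})}{1+\lambda}.$$
Each term of (7) is then at most $h_r(x)$.

*Step 5: Adding up.* Let $h_{\rm sp}$ and $h_{\rm al}$ be the sums of $h_r(x)$ over the raises in split and in aligned blocks. Put
$$Y=\varphi^-(x)-\lambda F(x)-h_{\rm sp}.$$
By (6), $h_{\rm al}\le Y$. By (4), (7) and Step 4,
$$\mathcal LF(x)\le-Y+\frac{h_{\rm al}}{1+\lambda}\le-\frac{\lambda}{1+\lambda}\,Y.$$
Since $h_{\rm sp}\le\varphi^+_{\rm sp}(x)$, it follows that
$$\mathcal LF^\downarrow\le-\frac{\lambda}{1+\lambda}\big(\varphi^--\varphi^+_{\rm sp}-\lambda F^\downarrow\big).$$
Applying this to the map $x\mapsto-T(-x)$ on $-K$ gives
$$\mathcal LF^\uparrow\le-\frac{\lambda}{1+\lambda}\big(\varphi^+-\varphi^-_{\rm sp}-\lambda F^\uparrow\big).$$
The sum of the last two inequalities is the proposition. ∎

The next lemma bounds the effect of a shock on the potential.

**Lemma 3.** *Let $T,T':K\to K$ be order-preserving and $\ell_1$-nonexpansive, with $\|Tz-T'z\|\le\eta$ for all $z\in K$. Their potentials satisfy $|G(x)-G'(x)|\le2\eta/\lambda$ for all $x\in K$.*

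**Proof.** Run both descending processes from $x$ with the same clocks. By (P3), a ring of $b$ at state $z$ sets each coordinate $a\in b$ of the first process to $\min(x_a,(Tz)_a)$. The same holds for the second process with $T'$. At states $z$ and $z'$, the distance between the processes therefore changes at expected rate
$$\|x\wedge Tz-x\wedge T'z'\|-\|z-z'\|\le\|Tz-T'z'\|-\|z-z'\|\le\eta.$$
Their expected distance at the horizon is at most $\eta/\lambda$, so the two values of $F^\downarrow(x)$ differ by at most $\eta/\lambda$. The same argument applies to $F^\uparrow$. ∎

### A.3 Proofs of Theorems 1 and 2

Both theorems follow from one estimate.

**Proposition 2.** *Under the assumptions of Theorem 2, for every $\lambda\in(0,1]$,*
$$\int_0^t\mathbb E[\varphi(\sigma_s)]\,ds\le\kappa\left(2mH\lambda t+\frac{7mH}{\lambda}+\frac{5S(t)}{\lambda^2}\right).$$

**Proof.** Measure offers in units of $\varepsilon$, and write $S=S(t)$. By Lemma 1, Section 3.1 applies to the current best response map, with $D\le2mH$. By (2), a shock to agent $i$ changes this map by at most $|\Omega_i|$ in norm at every profile.

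The potential $G$ changes only at clock rings and at shocks. The rings contribute $\int_0^t\mathbb E[\mathcal LG]\,ds$ in expectation, because the adversary cannot foresee them. The shocks contribute at most $2S/\lambda$, by Lemma 3. As $0\le G\le D$, Proposition 1 gives
$$0\le D+\frac{2S}{\lambda}-\frac{\lambda}{1+\lambda}\int_0^t\big(\mathbb E[\varphi_{\rm al}(\sigma_s)]-\lambda D\big)\,ds.$$
Using $(1+\lambda)/\lambda\le2/\lambda$, we obtain
$$J:=\int_0^t\mathbb E[\varphi_{\rm al}(\sigma_s)]\,ds\le2mH\lambda t+\frac{4mH}{\lambda}+\frac{4S}{\lambda^2}. \tag{8}$$
In Setting B, blocks are single offers and are never split. Then $\varphi=\varphi_{\rm al}$, and we are done.

In Setting A, let $M$ be the sum of $|\Omega_i|$ over the split agents. An agent has no pending offers immediately after her own response. A neighbor's response changes at most one of the offers she faces, since there are no parallel trades. By Lemma 1, this moves her best response in only one direction. So a single ring cannot take her from having no pending offers to being split.

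It follows that a ring can make an agent split only if she is aligned, has a pending offer, and is a neighbor of the responding agent. At most $\varphi_{\rm al}$ agents are aligned and have a pending offer. Each has at most $\Delta$ neighbors and adds at most $\Delta$ to $M$. Therefore
$$\mathcal LM\le-M+\Delta^2\varphi_{\rm al}.$$
A shock increases $M$ by at most its size, and $0\le M\le2m$. Integrating,
$$\int_0^t\mathbb E[M(\sigma_s)]\,ds\le2m+S+\Delta^2J. \tag{9}$$

Once either party to a trade has responded, its ask minus its bid lies in $\{0,1\}$ from then on. Each of its offers then contributes at most $1$ to the gap. Before that time, which has mean $1/2$, its two offers contribute at most $2H$ in total. Hence
$$\int_0^t\mathbb E[\varphi(\sigma_s)]\,ds\le J+\int_0^t\mathbb E[M(\sigma_s)]\,ds+mH\le\kappa J+3mH+S,$$
where we used (9) and $H\ge1$. Substituting (8) and using $\lambda\le1\le\kappa$ completes the proof. ∎

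**Proof of Theorem 1.** Without shocks, the gap is nonincreasing by Lemma 2. Apply Proposition 2 with $S(t)=0$ and $\lambda=t^{-1/2}$. This gives
$$t\,\mathbb E[\varphi(\sigma_t)]\le\int_0^t\mathbb E[\varphi(\sigma_s)]\,ds\le9\kappa mH\sqrt t.\qquad ∎$$

**Proof of Theorem 2.** If $\rho>H$, the right side exceeds $1$ and there is nothing to prove. Otherwise take $\lambda=\max\{t^{-1/2},(\rho/H)^{1/3}\}\le1$. Since $N\le\varphi$, Proposition 2 bounds the left side by
$$\kappa\left(2H\lambda+\frac{7H}{\lambda t}+\frac{5\rho}{\lambda^2}\right).$$
The three terms in parentheses are at most $2H/\sqrt t+2H^{2/3}\rho^{1/3}$, $\;7H/\sqrt t$ and $5H^{2/3}\rho^{1/3}$, respectively. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 1.** Fix a profile $\sigma$ with offers in $[-R,R]$. Write $\Phi=\Phi(\sigma)$ and $N=N(\sigma)$. Let $\Psi^i$ be the bundle that $i$ chooses at $\sigma^{-i}$, and let $\Phi^*$ maximize welfare.

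The ask exceeds the bid by at most $\varepsilon$ on a settled trade, and by at most $2R$ on any trade. Hence
$$\sum_i u^i(\Psi^i,\sigma^{-i})\ge\sum_i u^i(\Phi^*_i,\sigma^{-i})\ge W^*-\varepsilon m-2RN.$$
The bundles $\Psi^i$ and $\Phi_i$ differ only on unsettled trades. Adding or removing one trade changes an agent's utility by at most $2R$, and each trade has two parties. Payments cancel on active trades, so
$$W(\Phi)=\sum_i u^i(\Phi_i,\sigma^{-i})\ge\sum_i u^i(\Psi^i,\sigma^{-i})-4RN\ge W^*-\varepsilon m-6RN.$$
Now take expectations and apply Theorem 1 with $H=2R/\varepsilon$. ∎

**Proof of Corollary 2.** Put $t_0=(18\kappa mH)^2$. From any profile in $K$, Theorem 1 gives $\mathbb E[\varphi(\sigma_{t_0})]\le1/2$. The gap is a nonnegative integer, so it is zero at time $t_0$ with probability at least $1/2$. By the Markov property, the expected time until the gap is zero is at most $2t_0$. A profile with zero gap never changes and is an $\varepsilon$-tight Nash equilibrium. ∎
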